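# Exact Convexity Conditions for the Linearly-involved Moreau-Enhanced-over-Subspace Model: Arbitrary Seed Functions and Outlier-Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yukawa, Kaneko, Suzuki, and Yamada gave a matrix inequality that ensures convexity of the smooth part of the linearly-involved Moreau-enhanced-over-subspace (LiMES) model. They proved it necessary when the seed function is a support function and a certain set has nonempty interior. We remove both assumptions. We give a necessary and sufficient condition for convexity, of the smooth part and of the whole cost, for every convex seed function and all data. We also characterize the cases in which the earlier inequality is necessary. For polyhedral support functions, the exact condition is a finite family of matrix inequalities indexed by faces. In robust regression with $m$ samples, it enlarges the admissible range of the regularization parameter by a factor of up to $m$. We evaluate this factor for Gaussian inputs, and show that approximating it within $m^{1-\epsilon}$ is intractable in the worst case unless $\mathrm{NP}\subset\mathrm{BPP}$.

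## I. Introduction

This article determines exactly when the LiMES model of Yukawa et al. [1] is convex. It has two parts. The first treats robust regression and classification, where the answer is an explicit threshold depending on the observations. The second treats the general model and contains the main results, Propositions 5–7. We review earlier work before describing each part.

### A. Background

A nonconvex penalty can be compatible with a convex cost if another term supplies enough curvature [2], [3]. A leading example is the minimax concave (MC) penalty [4], the $\ell_1$ norm minus its Moreau envelope. Selesnick [5] adapted it to underdetermined systems. Abe, Yamagishi, and Yamada [6] allowed general seed functions composed with linear operators. They showed that a matrix inequality suffices for overall convexity, and is necessary when the seed is a norm.

The LiMES model allows *affine* operators, so that the enhanced function can serve as a loss. The result closest to ours is [1, Proposition 5]. It states that a matrix inequality (♠), recalled in Section III-A, implies convexity of the smooth part. It also gives the converse when the seed is a support function $\sigma_C$ and an associated set $K_C$ has nonempty interior. For outlier-robust regression (ORR), the latter assumption says that a single vector fits *every* observation, outliers included, within the threshold of the MC loss. It thus fails in the situation for which the loss was designed.

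Later work treats sparse and distributed robust recovery [7], [8], minimization-induced penalties [9], and nonquadratic fidelity functions [10]. To our knowledge, the convexity conditions in this literature are either sufficient only, as in [10, Proposition 2], or necessary under extra assumptions. A separate line of work studies stationary points of robust losses on random data without requiring convexity [11], [12].

### B. Contributions — Part I

*(Q1) How large can the weight of the loss be before convexity is lost?*

- For ORR and robust classification, the largest eigenvalue $\lambda_{\max}(A^\top A)$ in the conditions of [1] is replaced by a data-dependent number $\Lambda\le\lambda_{\max}(A^\top A)$. The resulting condition is necessary and sufficient (Proposition 1).
- The same replacement enlarges the range in which all stationary points of stable outlier-robust regression (SORR) are guaranteed to be global minimizers (Proposition 4).

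*(Q2) How much is gained, and can the gain be computed?*

- For Gaussian inputs with many samples per unknown, we determine $\Lambda$ within an asymptotic factor of four, and with the exact constant outside one transition regime (Proposition 2).
- The earlier bound is within a factor $m$ of the exact one. No efficient algorithm guarantees $m^{1-\epsilon}$ unless $\mathrm{NP}\subset\mathrm{BPP}$ (Proposition 3).

### C. Contributions — Part II

*(Q3) What is the exact convexity condition for an arbitrary seed function?*

- Proposition 5 gives it: a violation of (♠) is allowed exactly when a Fenchel–Young gap of the seed compensates for it.
- Proposition 6 characterizes the necessity of (♠). The result of [1] is a special case.
- Proposition 7 makes both statements explicit for polyhedral support functions. Together with Proposition 8, it shows that polyhedral norms are the only semialgebraic norms for which the smooth part and the whole cost always have the same convexity condition.

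### D. Notation and mathematical tools

All Hilbert spaces are real and finite dimensional. We write $\Gamma_0(\mathcal H)$ for the proper lower semicontinuous convex functions on $\mathcal H$. For $f\in\Gamma_0(\mathcal H)$, $f^*$ is its conjugate, ${}^\gamma f:=\min_z[f(z)+\frac1{2\gamma}\|\cdot-z\|^2]$ is its Moreau envelope, and
$$\Delta_f(x,u):=f(x)+f^*(u)-\langle x,u\rangle\ge0$$
is its Fenchel–Young gap, which vanishes exactly when $u\in\partial f(x)$. The support function of a closed convex set $C$ is $\sigma_C$, and the projection onto $C$ is $P_C$. See [13], [14] for standard facts.

The pseudoinverse is denoted by $(\cdot)^\dagger$. For $Q\succeq O$, $W\succ O$, and $\mu>0$, taking Schur complements gives
$$Q\succeq\mu T^*W^{-1}T\iff \operatorname{range}T^*\subset\operatorname{range}Q\ \text{ and }\ \mu TQ^\dagger T^*\preceq W.\tag{1}$$

## II. Exact Thresholds for Robust Regression and Classification

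### A. MC loss and Moreau-enhanced hinge loss

#### 1) The threshold

Let $A\in\mathbb R^{m\times n}$ have nonzero rows $a_i^\top$. Let $y\in\mathbb R^m$, $\gamma,\mu>0$, and $\psi:=\sigma_{[\alpha,\beta]}$ with real $\alpha<\beta$. Consider
$$J(x):=\underbrace{\tfrac12\|x\|^2-\mu\sum_{i}{}^\gamma\psi(a_i^\top x-y_i)}_{=:F(x)}+\mu\sum_i\psi(a_i^\top x-y_i).\tag{2}$$
ORR is the case $[\alpha,\beta]=[-1,1]$. The robust classification model of [1] is the case $[\alpha,\beta]=[-1,0]$ and $y_i=1$, with $a_i$ the $i$th input multiplied by its label.

**Definition 1.** A set $S\subset\{1,\dots,m\}$ is *fittable* if some $x$ satisfies $\gamma\alpha<a_i^\top x-y_i<\gamma\beta$ for all $i\in S$. With $A_S$ the submatrix of rows in $S$, let
$$\Lambda:=\max\{\lambda_{\max}(A_S^\top A_S): S\text{ is fittable}\}.$$

**Proposition 1 (Convexity condition for (2)).** *We have*
$$F\text{ is convex}\iff J\text{ is convex}\iff\mu\Lambda\le\gamma.$$
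*Moreover, $\lambda_{\max}(A^\top A)/m\le\Lambda\le\lambda_{\max}(A^\top A)$. The upper bound is attained if and only if the support of $Au$ is fittable for some leading eigenvector $u$ of $A^\top A$.*

*Proof.* See Appendix A, which uses Section III-D. ∎

The condition of [1] is $\mu\lambda_{\max}(A^\top A)\le\gamma$, and it was shown there to be necessary when the whole index set is fittable. We call $\lambda_{\max}(A^\top A)/\Lambda$ the *gain*. The algorithms of [1] use (♠) only through convexity of $F$, so their convergence guarantees hold throughout the enlarged range.

#### 2) Size of the gain

Consider ORR with $m\ge n$ and $y=Ax_\star+\eta$, where $x_\star$ is fixed and $A$ has i.i.d. standard Gaussian entries. The $\eta_i$ are i.i.d. and independent of $A$, with an even density that is nonincreasing on $[0,\infty)$. Gaussian noise plus Bernoulli–Gaussian outliers is an example. Put
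$$q:=\Pr(|\eta_1|<\gamma),\qquad \kappa:=2n\log(m/n).$$

**Proposition 2 (Gain for Gaussian inputs).** *Let $m/n\to\infty$, where $n$, $\gamma$, and the law of $\eta_1$ may vary with $m$. With probability tending to one,*
$$(1-o(1))\max\{qm,\kappa\}\le\Lambda\le(1+o(1))\big(\sqrt{qm}+\sqrt\kappa\big)^2.$$
*In particular, the gain is $(1+o(1))/q$ if $qm/\kappa\to\infty$, and $(1+o(1))m/\kappa$ if $qm/\kappa\to0$.*

*Proof.* See Appendix B, which includes a nonasymptotic upper bound. ∎

#### 3) Complexity of the threshold

**Proposition 3 (Inapproximability).** *Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time algorithm returns a number in $[\Lambda,m^{1-\epsilon}\Lambda]$ for every rational ORR instance $(A,y,\gamma)$.*

*Proof.* See Appendix C. ∎

The proof transfers to $\Lambda$ the hardness of satisfying the largest number of linear equations, due to Feige and Reichman [15]. A related result is the APX-hardness of Lipschitz constants of parametric quadratic programs [16]. An efficient convexity test would approximate $\Lambda$ by bisection, so under the same assumption no exact condition can be checked efficiently on all instances.

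### B. Stable outlier-robust regression

With $\phi:=|\cdot|-{}^\gamma|\cdot|$, the SORR cost is
$$\mu\sum_i\phi(y_i-a_i^\top x-\varepsilon_i)+\frac{\|x\|^2}{2\sigma_x^2}+\frac{\|\varepsilon\|^2}{2\sigma_\varepsilon^2}.\tag{3}$$
By [1, Proposition 3], its smooth part is jointly convex in $(x,\varepsilon)$ exactly when $\mu(\sigma_\varepsilon^2+\sigma_x^2\lambda_{\max}(A^\top A))\le\gamma$. Global optimality needs less than joint convexity. Let $V(x)$ be the minimum of (3) over $\varepsilon$, and write $r_i:=y_i-a_i^\top x$.

**Proposition 4 (Convexity condition for reduced SORR).** *Let $\delta:=\mu\sigma_\varepsilon^2<\gamma$. Then $V$ is convex if and only if*
$$\frac{I}{\sigma_x^2}+\frac1{\sigma_\varepsilon^2}\sum_{|r_i|<\delta}a_ia_i^\top\succeq\frac{\mu}{\gamma-\delta}\sum_{\delta<|r_i|<\gamma}a_ia_i^\top\tag{4}$$
*for every $x$ at which no $|r_i|$ equals $\delta$ or $\gamma$. This holds in particular if $\mu(\sigma_\varepsilon^2+\sigma_x^2\Lambda)\le\gamma$, with $\Lambda$ as for ORR. If $V$ is convex, every stationary point of (3) is a global minimizer.*

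*Proof.* See Appendix D. ∎

## III. LiMES Model: Exact Convexity Condition and Its Consequences

### A. The model

Let $\mathscr A_1x:=M_1x+c_1$ and $\mathscr A_2x:=M_2x+c_2$ be affine operators from $\mathcal X$ to $\mathcal Y$ and to $\mathcal Z$, respectively. Let $\mathscr L$ be a linear operator and $D$ a self-adjoint positive definite operator on $\mathcal Z$. Let $\Psi\in\Gamma_0(\mathcal Z)$ be the seed function, and let $\mu>0$. Write
$$Q:=M_1^*M_1,\qquad T:=\mathscr LM_2,\qquad w(x):=\mathscr L\mathscr A_2x.$$
We exclude the trivial case $T=O$.

**Definition 2 (The LiMES model [1]).** Let
$$G(x):=\min_{z\in\mathcal Z}\big[\Psi(z)+\tfrac12\|D(w(x)-z)\|^2\big].\tag{5}$$
The *smooth part* is $F:=\frac12\|\mathscr A_1\cdot\|^2-\mu G$, and the *whole cost* is $J:=F+\mu\Psi\circ\mathscr A_2$.

The condition of [1] is
$$Q-\mu T^*D^2T\succeq O,\tag{♠}$$
and, for $\Psi=\sigma_C$, the set used there is $K_C:=\{x:D^2w(x)\in C\}$.

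Let $z(x)$ be the minimizer in (5), and let $p(x):=D^2(w(x)-z(x))$. Then $(z(x),p(x))$ is the unique pair satisfying
$$w(x)=z+D^{-2}p,\qquad p\in\partial\Psi(z).\tag{6}$$
The function $G$ is convex, with Lipschitz gradient $\nabla G(x)=T^*p(x)$. Fenchel duality gives
$$G(x)=\max_v\big[\langle v,w(x)\rangle-\Psi^*(v)-\tfrac12\|D^{-1}v\|^2\big],\tag{7}$$
where the maximum is attained at $p(x)$.

### B. Convexity condition for an arbitrary seed function

We use the familiar subgradient test for a difference of functions; cf. [17].

**Lemma 1.** *Let $f\in\Gamma_0(\mathcal H)$, and let $g:\mathcal H\to\mathbb R$ be continuously differentiable. Then $f-g$ is convex if and only if*
$$g(x+h)-g(x)-\langle\nabla g(x),h\rangle\le f(x+h)-f(x)-\langle u,h\rangle$$
*for all $x,h\in\mathcal H$ and $u\in\partial f(x)$.*

*Proof.* If $f-g$ is convex, then for $t\in(0,1]$,
$$(f-g)(x+h)-(f-g)(x)\ge\frac{(f-g)(x+th)-(f-g)(x)}{t}\ge\langle u,h\rangle-\frac{g(x+th)-g(x)}t.$$
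Let $t\downarrow0$.

Conversely, the inequality gives an affine minorant touching $f-g$ at each point of $\operatorname{ri}\operatorname{dom}f$, so $f-g$ is convex on that set. For $\bar x$ in that set and $x\in\operatorname{dom}f$, we have $f((1-s)x+s\bar x)\to f(x)$ as $s\downarrow0$ [13, Theorem 7.5]. The convexity inequality therefore extends to $\operatorname{dom}f$. ∎

Define the *excess operator* $E:=\mu TQ^\dagger T^*-D^{-2}$. By (1), (♠) says that $\operatorname{range}T^*\subset\operatorname{range}Q$ and $E\preceq O$. The next result identifies how far both requirements can be relaxed. Its proof adapts the conjugation argument behind the duality of smoothness and strong convexity [14, Theorem 18.15].

**Proposition 5 (Exact convexity condition).** *Let $\Psi\in\Gamma_0(\mathcal Z)$ be arbitrary.*

*(a) For $f\in\Gamma_0(\mathcal X)$, the function $f-\mu G$ is convex if and only if*
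$$\Delta_f\big(x,u+\mu T^*(v-p(x))\big)\le\mu\Delta_\Psi(z(x),v)+\tfrac\mu2\|D^{-1}(v-p(x))\|^2\tag{8}$$
*for all $x\in\mathcal X$, $u\in\partial f(x)$, and $v\in\operatorname{dom}\Psi^*$. For proper $J$, the choice $f=\frac12\|\mathscr A_1\cdot\|^2+\mu\Psi\circ\mathscr A_2$ characterizes convexity of $J$.*

*(b) The smooth part $F$ is convex if and only if both of the following hold:*
$$T^*(\operatorname{dom}\Psi^*-\operatorname{dom}\Psi^*)\subset\operatorname{range}Q,\tag{R}$$
$$\tfrac12\langle E(v-p(x)),v-p(x)\rangle\le\Delta_\Psi(z(x),v)\quad\text{for all }x\in\mathcal X,\ v\in\operatorname{dom}\Psi^*.\tag{♣}$$

*Proof.* (a) Fix $x$, and write $z:=z(x)$ and $p:=p(x)$. Since $p\in\partial\Psi(z)$,
$$\Delta_\Psi(z,v)=\Psi^*(v)-\Psi^*(p)-\langle z,v-p\rangle.\tag{9}$$
Apply (7) at $x+h$, where $w(x+h)=z+D^{-2}p+Th$, and subtract its value at $x$. Using (9) and completing the square, we obtain
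$$G(x+h)-G(x)-\langle\nabla G(x),h\rangle=\max_v\big[\langle T^*(v-p),h\rangle-\Delta_\Psi(z,v)-\tfrac12\|D^{-1}(v-p)\|^2\big].$$
By Lemma 1, $f-\mu G$ is therefore convex if and only if
$$\langle u+\mu T^*(v-p),h\rangle-f(x+h)+f(x)\le\mu\Delta_\Psi(z,v)+\tfrac\mu2\|D^{-1}(v-p)\|^2$$
for all $x$, $h$, $u\in\partial f(x)$, and $v\in\operatorname{dom}\Psi^*$. The supremum of the left side over $h$ is the left side of (8).

(b) For $f=\frac12\|\mathscr A_1\cdot\|^2$, we have $\Delta_f(x,\nabla f(x)+b)=\sup_h[\langle b,h\rangle-\frac12\langle Qh,h\rangle]$. This equals $\frac12\langle Q^\dagger b,b\rangle$ if $b\in\operatorname{range}Q$, and $+\infty$ otherwise. Put $b=\mu T^*(v-p(x))$. As $p(x)\in\operatorname{dom}\Psi^*$, finiteness for all $v$ is equivalent to (R). Under (R), dividing (8) by $\mu$ gives (♣). ∎

**Corollary 1.**

*(a) If $T$ is surjective, $F$ is convex if and only if (R) holds and $\Psi^*-\frac12\langle E\cdot,\cdot\rangle$ is convex.*

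*(b) Let $\Psi=\sigma_C$. Suppose that, for some $x\in K_C$, the tangent cone of $C$ at $D^2w(x)$ contains a half-space. Then $F$ is convex if and only if (♠) holds. In particular, $K_C\ne\emptyset$ suffices when $C$ is a smooth convex body.*

*Proof.* (a) By (6), $(z(x),p(x))$ ranges over the whole graph of $\partial\Psi$. By (9), (♣) is then the test of Lemma 1 for $f=\Psi^*$ and $g=\frac12\langle E\cdot,\cdot\rangle$.

(b) Sufficiency follows from (1) and $\Delta_\Psi\ge0$. For necessity, (6) gives $z(x)=0$, so the right side of (♣) vanishes on $C$. The quadratic form of $E$ is thus nonpositive on the tangent cone. Being even, it is nonpositive everywhere. Also $C$ has nonempty interior, so (R) gives $\operatorname{range}T^*\subset\operatorname{range}Q$. Now apply (1). ∎

**Remark 1 (Other Moreau-enhanced models).** Proposition 5(a) uses only that $w$ is affine, and $f$ may include constraints or a nonquadratic fidelity. In [6], [10], the seed is coercive and a possibly singular $B$ replaces $D$. The subtracted term there is ${}^1\tilde\Psi(Bw(x))$, where $\tilde\Psi(s):=\inf\{\Psi(z):Bz=s\}$ belongs to $\Gamma_0$. This has the form (5), so (8) gives the exact condition for those models too.

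### C. When is (♠) necessary?

With everything except $\mu$ fixed, we call (♠) *exact* if it is equivalent to convexity of $F$ for every $\mu>0$. Exactness depends on the directions in which the inner minimizer can stall:
$$\mathcal S:=\Big\{h\in\mathcal X:\inf_{x\in\mathcal X,\,t>0}\frac{\|z(x+th)-z(x)\|}{t}=0\Big\}.$$
This set is closed under scalar multiplication.

**Proposition 6 (Necessity of (♠)).** *Let $\Psi\in\Gamma_0(\mathcal Z)$ be arbitrary.*

*(a) Suppose $\ker M_1\subset\ker T$, and let $\mu_0$ be the largest $\mu$ satisfying (♠). Then (♠) is exact if and only if some $h\in\mathcal S$ satisfies $\|M_1h\|^2=\mu_0\|DTh\|^2>0$.*

*(b) Suppose $\ker M_1\not\subset\ker T$. Then (♠) is exact if and only if (R) fails.*

*(c) Condition (♠) is exact for every $\mathcal Y$ and $M_1$ if and only if $\mathcal S=\mathcal X$.*

*Proof.* Define $N(h)\ge0$ by
$$N(h)^2:=\sup_{x,\,t>0}t^{-1}\langle\nabla G(x+th)-\nabla G(x),h\rangle.$$
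Convexity of $F$ is monotonicity of $\nabla F$, so
$$F\text{ is convex}\iff\mu N(h)^2\le\|M_1h\|^2\ \text{ for all }h.\tag{10}$$

The function $N$ is a seminorm. To see this, let $G_s$ be mollifications of $G$. Averaging gives $0\le\langle\nabla^2G_s(x)h,h\rangle\le N(h)^2$. Conversely, each quotient defining $N(h)^2$ is a limit of averages of these values. Hence $N(h)=\sup_{s,x}\|\nabla^2G_s(x)^{1/2}h\|$.

Next put $b:=DTh$ and $\zeta:=D(z(x+th)-z(x))/t$. By (6), $D^{-1}(p(x+th)-p(x))/t=b-\zeta$. The quotient defining $N(h)^2$ therefore equals $\|b\|^2-\langle\zeta,b\rangle$. Monotonicity of $\partial\Psi$ gives $\langle b-\zeta,\zeta\rangle\ge0$, whence
$$\|\zeta\|^2\le\langle\zeta,b\rangle\le\|\zeta\|\|b\|.$$
Consequently,
$$N(h)\le\|DTh\|,\quad\text{with equality if and only if }h\in\mathcal S.\tag{11}$$

(a) Both seminorms in (11) vanish on $\ker M_1$. It suffices to test (10) and (♠) on the compact set $\{h\perp\ker M_1:\|M_1h\|=1\}$. There, the maximum of $\|DTh\|^2$ is $1/\mu_0$. Exactness means that the maximum of $N(h)^2$ is also $1/\mu_0$. This maximum is attained, so (11) gives the claim.

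(b) Here (♠) fails for every $\mu>0$. If (R) fails, $F$ is never convex by Proposition 5(b). If (R) holds, then $E\preceq O$ for small $\mu$, and $F$ is convex for such $\mu$.

(c) If $\mathcal S=\mathcal X$, then (10) is (♠). Otherwise choose $h_0\notin\mathcal S$. By (11), $Th_0\ne0$. Take $M_1:=(T^*D^2T+P_{\{h_0\}^\perp})^{1/2}$, which is injective. Then $\mu_0=1$, and the only vectors satisfying the relation in (a) are the nonzero multiples of $h_0$. None lies in $\mathcal S$, so (♠) is not exact. ∎

**Remark 2 (Relation to [1]).** If $\Psi=\sigma_C$ and $\operatorname{int}K_C\ne\emptyset$, then $z(\cdot)$ vanishes on an open set. Hence $\mathcal S=\mathcal X$, which recovers the necessity statement of [1, Proposition 5].

### D. Polyhedral support functions and the whole cost

The following fact is standard; see [18] for more general versions.

**Lemma 2.** *Let $g$ be continuously differentiable, and quadratic on each of finitely many closed polyhedra covering $\mathcal X$. Let $H_j$ be its Hessians on those with nonempty interior. Then the supremum and infimum of $t^{-1}\langle\nabla g(x+th)-\nabla g(x),h\rangle$ over $x$ and $t>0$ are $\max_j\langle H_jh,h\rangle$ and $\min_j\langle H_jh,h\rangle$. In particular, $g$ is convex if and only if all $H_j\succeq O$.*

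*Proof.* The polyhedra with nonempty interior have a closed dense union, so they cover $\mathcal X$. Splitting a segment among them writes the quotient as a convex combination of the $\langle H_jh,h\rangle$. Each value is attained on a short interior segment. ∎

Let $C$ be a nonempty polyhedron. For a nonempty face $\Phi$ of $C$, possibly $C$ itself, define
$$\mathcal N_\Phi:=\{z:\langle z,v\rangle=\sigma_C(z)\ \text{for all }v\in\Phi\},\qquad \mathcal V_\Phi:=D^{-1}\operatorname{span}(\Phi-\Phi),$$
$$R_\Phi:=\{x:w(x)\in D^{-2}\Phi+\mathcal N_\Phi\},\qquad H_\Phi:=T^*DP_{\mathcal V_\Phi}DT.$$
Call $\Phi$ *visible* if $\operatorname{int}R_\Phi\ne\emptyset$.

**Proposition 7 (One inequality per visible face).** *Let $\Psi=\sigma_C$ with $C$ a nonempty polyhedron.*

*(a) $F$ is convex if and only if $Q\succeq\mu H_\Phi$ for every visible face $\Phi$.*

*(b) Condition (♠) is exact for every $\mathcal Y$ and $M_1$ if and only if the set of minimizers of $d(x):=\operatorname{dist}(Dw(x),D^{-1}C)$ has nonempty interior.*

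*(c) If $C$ is bounded, $J$ is convex if and only if $F$ is convex.*

*Proof.* (a) The polyhedra $R_\Phi$ cover $\mathcal X$, since (6) places $x$ in $R_\Phi$ for the face $\Phi=\partial\sigma_C(z(x))$. By uniqueness in (6), each $x\in R_\Phi$ has $p(x)\in\Phi$ and $z(x)\in\mathcal N_\Phi$. For $x,x'\in R_\Phi$,
$$DT(x'-x)=D^{-1}(p(x')-p(x))+D(z(x')-z(x)).$$
The first summand lies in $\mathcal V_\Phi$ and the second in $\mathcal V_\Phi^\perp$. Hence $\nabla G(x')-\nabla G(x)=H_\Phi(x'-x)$, and Lemma 2 applies.

(b) By Lemma 2 and (11), $\mathcal S$ is the union of the subspaces $\ker(T^*D^2T-H_\Phi)$ over visible faces. A finite union of proper subspaces cannot be $\mathcal X$. Thus $\mathcal S=\mathcal X$ exactly when $H_\Phi=T^*D^2T$ for a visible $\Phi$.

In that case $\operatorname{range}DT\subset\mathcal V_\Phi$, so $z(\cdot)$ is constant on $R_\Phi$ by the decomposition above. By (7), $D^{-1}p(x)=P_{D^{-1}C}(Dw(x))$, so $d(x)=\|Dz(x)\|$. The convex function $d$ is thus constant on an open set, and is minimal there.

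Conversely, (7) gives $G=\frac12\|Dw\|^2-\frac12d^2$. If $d$ is constant on an open set, $G$ has Hessian $T^*D^2T$ there, and $\mathcal S=\mathcal X$. Proposition 6(c) completes the argument.

(c) Convexity of $F$ implies that of $J$. If $F$ is not convex, take a visible $\Phi$ with $Q\not\succeq\mu H_\Phi$. The finite piecewise affine function $\sigma_C\circ\mathscr A_2$ is affine on some ball in $R_\Phi$. On that ball, $J$ is a nonconvex quadratic. ∎

When $\operatorname{int}C\ne\emptyset$, the face $\Phi=C$ has $R_\Phi=K_C$, and its inequality is (♠). Proposition 7 supplies the inequalities that take over when this face is not visible. Part (c) does not extend to the other usual norms.

**Proposition 8 (Nonpolyhedral norms).** *Let $\Psi=\sigma_C$ be a semialgebraic norm that is not polyhedral. There is a LiMES model with this seed such that $\operatorname{int}K_C\ne\emptyset$, $J$ is convex, and $F$ is not.*

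*Proof.* See Appendix E. ∎

### E. Nuclear-norm loss: A closed-form threshold

Consider regression with $k$ outputs, where $A\in\mathbb R^{m\times n}\setminus\{O\}$, $Y\in\mathbb R^{m\times k}$, and
$$F(X)=\tfrac12\|X\|_{\rm F}^2-\mu\,{}^\gamma\|\cdot\|_{\rm nuc}(AX-Y).$$
Let $R:=(I-AA^\dagger)Y$ be the least-squares residual, and let $\varsigma:=\lambda_{\min}(R^\top R)^{1/2}$.

**Proposition 9 (Convexity condition for the nuclear-norm loss).** *$F$ is convex if and only if $\mu\lambda_{\max}(A^\top A)\le\max\{\gamma,\varsigma\}$.*

*Proof.* The envelope at $Z$ equals $\operatorname{tr}\varphi(Z^\top Z)$, where $\varphi(s)=s/(2\gamma)$ for $s\le\gamma^2$ and $\varphi(s)=\sqrt s-\gamma/2$ otherwise. This $\varphi$ is concave and continuously differentiable. Klein's inequality [19] therefore gives, for symmetric $M,M'$,
$$\operatorname{tr}\varphi(M')\le\operatorname{tr}\varphi(M)+\operatorname{tr}[\varphi'(M)(M'-M)].$$
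For $Z=AX-Y$ we have $Z^\top Z\succeq R^\top R$, so $\varphi'(Z^\top Z)\preceq I/(2\max\{\gamma,\varsigma\})$. Taking $M=Z^\top Z$ and $M'=(Z+AH)^\top(Z+AH)$ yields, for a linear functional $\ell_X$,
$$F(X+H)\ge F(X)+\ell_X(H)+\tfrac12\|H\|_{\rm F}^2-\frac{\mu\|AH\|_{\rm F}^2}{2\max\{\gamma,\varsigma\}}.$$
Under the stated condition, $F$ has a touching affine minorant at every point, so it is convex.

Conversely, let $u$ be a unit eigenvector of $A^\top A$ for $\lambda:=\lambda_{\max}(A^\top A)$, and $v$ a unit eigenvector of $R^\top R$ for $\varsigma^2$. Along $X=A^\dagger Y+tuv^\top$, we have $Z^\top Z=R^\top R+t^2\lambda vv^\top$. On this line, $F$ equals $t^2/2-\mu\varphi(\varsigma^2+t^2\lambda)$ plus an affine function. Its second derivative at zero is $1-\mu\lambda/\max\{\gamma,\varsigma\}$, which must be nonnegative. ∎

## IV. Worked Examples

The following values for ORR come from the formulas above, not from simulation.

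**Example 1 (Largest gain).** Let $n=1$, $a_i=1$, and $y_i=2\gamma i$. No two observations are fittable together, so $\Lambda=1$. The model is convex exactly for $\mu\le\gamma$, whereas (♠) requires $\mu\le\gamma/m$. For $m=2$, $K_C=\{3\gamma\}$ is nonempty, so the tangent-cone assumption in Corollary 1(b) cannot be dropped.

**Example 2 (Necessity with empty $K_C$).** Let the rows of $A$ be $(2,0),(0,1),(0,1)$, and let $y=(0,-2\gamma,2\gamma)$. Then $K_C=\emptyset$, yet $\Lambda=\lambda_{\max}(A^\top A)=4$. Thus (♠) is exact.

**Example 3 (Random data).** Let the noise be Gaussian with standard deviation $\sigma$, and let 15% of the observations carry very large Gaussian outliers. As $m/n\to\infty$, the gain is about $1.2$ for $\gamma=2\sigma$ and $3.1$ for $\gamma=\sigma/2$. This limiting gain is unbounded as $\gamma/\sigma\to0$.

## V. Concluding Remarks

We characterized convexity of the LiMES model for every seed function and all data, and identified when the matrix inequality of [1] is necessary. In robust regression and classification, the exact threshold depends only on the subsets of observations that one vector can fit. For random inputs, the gain is modest when most errors lie within the threshold of the loss, and large when few do.

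The exact condition is hard to check in the worst case. Efficient certificates that approach it on typical data remain to be found. The effect of the enlarged parameter range on estimation error was not studied here.

## Appendix A: Proof of Proposition 1

Apply Proposition 7 with $C=[\alpha,\beta]^m$, $Q=I$, $\mathscr L=I$, $D=\gamma^{-1/2}I$, and $w(x)=Ax-y$. A face $\Phi$ leaves a set $S$ of coordinates free and fixes the others at endpoints. Then $H_\Phi=\gamma^{-1}A_S^\top A_S$. The region $R_\Phi$ requires $w_i(x)\in[\gamma\alpha,\gamma\beta]$ for $i\in S$. For $i\notin S$, it requires $w_i(x)\le\gamma\alpha$ or $w_i(x)\ge\gamma\beta$, according to the endpoint.

Since the rows are nonzero, the free set of a visible face is fittable. Conversely, a fittable $S$ is fitted by an open set of points, hence by some $x$ with no $w_i(x)$ at an endpoint. This $x$ is interior to a region whose free set contains $S$. As $A_S^\top A_S$ increases with $S$, Proposition 7(a) and (c) give the equivalences.

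Singletons are fittable, so $\Lambda\ge\max_i\|a_i\|^2\ge\lambda_{\max}(A^\top A)/m$. Finally, for unit $u$,
$$\|A_Su\|^2\le\|Au\|^2\le\lambda_{\max}(A^\top A).$$
Both equalities hold exactly when $u$ is a leading eigenvector and $Au$ is supported in $S$. Subsets of fittable sets are fittable, which proves the last claim. ∎

## Appendix B: Proof of Proposition 2

Almost surely, any $n$ rows of $A$ are linearly independent.

*Upper bound.* We use a sample-compression argument; cf. [20]. For an index set $B$ of size $n$ and $s\in\{\pm1\}^n$, let $x_{B,s}$ solve $A_Bx=y_B+\gamma s$. Put
$$S_{B,s}:=\{i:|a_i^\top x_{B,s}-y_i|\le\gamma\}\supset B.$$
Every fittable $S$ lies in some $S_{B,s}$. This is clear if $|S|\le n$. Otherwise, take a vertex of the nonempty polytope $\{x:|a_i^\top x-y_i|\le\gamma\text{ for }i\in S\}$. There are at most $(2em/n)^n$ pairs $(B,s)$.

Fix $(B,s)$ and a unit vector $u$, and let $Z:=\sum_{i\in S_{B,s}}(a_i^\top u)^2$. Given the observations indexed by $B$, the others are independent. Given also $a_i$ with $i\notin B$, the event $i\in S_{B,s}$ places $\eta_i$ in a fixed interval of length $2\gamma$. By the assumption on the density, it has probability at most $q$.

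For $\theta\in(0,1)$, put $b:=(1-\theta)^{-1/2}=\mathbb E e^{\theta(a_i^\top u)^2/2}$ and $K:=qm+n$. Using $\log b\le b-1\le(b^2-1)/2$, we get
$$\mathbb Ee^{\theta Z/2}\le b^n(1+q(b-1))^{m-n}\le\exp\frac{K\theta}{2(1-\theta)}.$$
Markov's inequality gives $\Pr(Z>K/(1-\theta)+2\tau/\theta)\le e^{-\tau}$ for $\tau>0$. Optimizing $\theta$ yields
$$\Pr\big(\sqrt Z>\sqrt K+\sqrt{2\tau}\big)\le e^{-\tau}.$$

For $\epsilon\in(0,1)$, the unit sphere has an $\epsilon$-net of size at most $(3/\epsilon)^n$ [21]. A net point $u$ within $\epsilon$ of a unit leading eigenvector of $M\succeq O$ satisfies $u^\top Mu\ge(1-\epsilon^2/2)^2\lambda_{\max}(M)$. A union bound now shows that, with probability at least $1-e^{-t}$,
$$\sqrt\Lambda\le\frac{\sqrt{qm+n}+\sqrt{2n\log\frac{6em}{\epsilon n}+2t}}{1-\epsilon^2/2}.$$
Take $t=\sqrt{\log(m/n)}$ and $\epsilon=1/t$. Then $n$, $t$, and $n\log(1/\epsilon)$ are all $o(\kappa)$, which proves the upper bound.

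*Lower bound.* Fix $\epsilon\in(0,1)$. The set $\{i:|\eta_i|<\gamma\}$ is fitted by $x_\star$, so $\Lambda\ge\sum_i a_{i1}^2\mathbf 1_{\{|\eta_i|<\gamma\}}$. This sum has mean $qm$ and variance at most $3qm$. Since $\kappa\to\infty$, Chebyshev's inequality gives $\Lambda\ge qm-\epsilon\max\{qm,\kappa\}$ with probability tending to one.

The number of indices with $a_{i1}^2\ge2(1-\epsilon)\log(m/n)$ is binomial. By the Gaussian tail estimate, its mean is at least $n(m/n)^{\epsilon/2}$ for large $m/n$. With probability tending to one, there are at least $n$ such indices. Any $n$ observations can be fitted exactly, so $\Lambda\ge(1-\epsilon)\kappa$. As $\epsilon$ is arbitrary, the lower bound follows.

Finally, all singular values of $A$ lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [21]. Hence $\lambda_{\max}(A^\top A)/m\to1$ in probability, which gives the statements on the gain. ∎

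## Appendix C: Proof of Proposition 3

For a system of linear equations, let OPT be the largest size of a subsystem solvable over $\mathbb R$.

*Step 1: From equations to ORR.* Consider equations $c_i^\top\xi=d_i$ in $n$ unknowns, with $c_i\ne0$ and integer data of magnitude at most $H$. Let $u:=(1,H+2,\dots,(H+2)^{n-1})^\top$. By Cauchy's root bound, $k_i:=c_i^\top u$ is a nonzero integer. Make the invertible substitution
$$\xi=x_1u+(nH)^{-1}(0,x_2,\dots,x_n)^\top,$$
and divide equation $i$ by $k_i$. It becomes $a_i^\top x=y_i$, with $a_{i1}=1$ and $\|a_i\|^2\le2$. Thus
$$|S|\le\lambda_{\max}(A_S^\top A_S)\le2|S|\quad\text{for every }S.$$

Set $\gamma:=1/((n+1)!\,H^n\max_i|k_i|)$. Solvable subsystems are fittable. An unsolvable subsystem contains a minimal one, with at most $n+1$ equations. For it, Cramer's rule provides integers $|\nu_i|\le n!H^n$ with $\sum\nu_ic_i=0$ and $\sum\nu_id_i\ne0$. If it were fitted by $x$, then
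$$1\le\Big|\sum\nu_id_i\Big|=\Big|\sum\nu_ik_i(a_i^\top x-y_i)\Big|<1,$$
a contradiction. Hence $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$. The construction takes polynomial time.

*Step 2: Hardness of estimating OPT.* We need the theorem of [15] for estimating the optimal value, so we include an amplification argument, with no claim of novelty. By [22], for any $\epsilon_1,\epsilon_2>0$ it is NP-hard to distinguish the following cases for integer linear equations involving three variables each:

- (Yes) some point satisfies at least a fraction $1-\epsilon_1$ of the equations;
- (No) no real point satisfies more than a fraction $\epsilon_2$.

Let $\theta:=\epsilon/3$, $1-\epsilon_1:=2^{-\theta}$, and $\epsilon_2:=1/2$. Let $m=2^k$ be the least power of two for which $m^\theta$ is at least the input size. In particular, the number $n$ of unknowns is at most $m^\theta$. Generate $m$ equations independently. Each is a linear combination of $k$ independently and uniformly chosen input equations, with independent coefficients uniform on $\{1,\dots,m\}$.

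In the Yes case, each new equation has a nonzero left side and is satisfied by the good point with probability at least $m^{-\theta}-1/m$. After discarding equations with zero left side, $\mathrm{OPT}\ge m^{1-\theta}/2$ with probability tending to one.

In the No case, a fixed point satisfies a new equation with probability at most $2^{-k}+1/m=2/m$. Every solvable subsystem has the same solution set as some subfamily of at most $n$ of its equations. There are at most $m^{2n}$ such subfamilies. Conditionally on one that is solvable, its minimum-norm solution satisfies at least $r:=3nk$ further equations with probability at most
$$\binom mr(2/m)^r\le(2e/r)^r\le m^{-3n}$$
for large $m$. Thus $\mathrm{OPT}\le n+r\le4km^\theta$ with probability at least $1-m^{-n}$.

*Step 3: Conclusion.* Apply the assumed algorithm to the ORR instance from Step 1, which has at most $m$ rows. With probability tending to one, it returns at least $m^{1-\theta}/2$ in the Yes case and at most $8km^{1-2\theta}$ in the No case. These ranges are disjoint for large $m$, so $\mathrm{NP}\subset\mathrm{BPP}$. ∎

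## Appendix D: Proof of Proposition 4

The function $\phi$ is $\gamma^{-1}$-weakly convex, with $\partial\phi(0)=[-1,1]$ and $\phi'(s)=\operatorname{sign}(s)\max\{0,1-|s|/\gamma\}$ for $s\ne0$. Since $\delta<\gamma$, the function $e\mapsto\mu\phi(r-e)+e^2/(2\sigma_\varepsilon^2)$ is strongly convex. Its optimality condition $e\in\delta\,\partial\phi(r-e)$ has the solution
$$e(r)=\begin{cases}r,&|r|\le\delta,\\ \operatorname{sign}(r)\,\delta(\gamma-|r|)/(\gamma-\delta),&\delta<|r|<\gamma,\\0,&|r|\ge\gamma.\end{cases}$$
Substitution shows that the minimum value $\rho(r)$ is continuously differentiable, with $\rho'(r)=e(r)/\sigma_\varepsilon^2$. On the three ranges, $\rho''$ equals $\sigma_\varepsilon^{-2}$, $-\mu/(\gamma-\delta)$, and $0$. Lemma 2 applied to $V=\|\cdot\|^2/(2\sigma_x^2)+\sum_i\rho(r_i)$ gives (4).

The indices on the right of (4) form a fittable set. Hence (4) holds if $\mu\Lambda/(\gamma-\delta)\le\sigma_x^{-2}$, which is the stated sufficient condition.

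At a stationary point of (3), there are $g_i\in\partial\phi(r_i-\varepsilon_i)$ with $x/\sigma_x^2=\mu A^\top g$ and $\varepsilon/\sigma_\varepsilon^2=\mu g$. The second relation gives $\varepsilon_i=e(r_i)$, so the cost there equals $V(x)$. The first then gives $\nabla V(x)=0$. If $V$ is convex, the point is a global minimizer. ∎

## Appendix E: Proof of Proposition 8

A semialgebraic function is $C^2$ on an open dense set with finitely many components [23]. If the Hessian of $\Psi$ vanished throughout this set, $\Psi$ would be affine on each component. By convexity and continuity it would be the maximum of those affine functions, hence polyhedral.

So $\nabla^2\Psi(c)\ne O$ at some point $c$ of this set. Homogeneity gives $\nabla^2\Psi(c)c=0$. There are therefore a unit vector $u\perp c$ and numbers $\nu,\epsilon>0$ such that
$$\frac{d^2}{dx^2}\Psi(c+xu)\ge\nu\quad\text{for }|x|<\epsilon.$$

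Take $\mathcal X=\mathbb R$, $\mathscr A_2x=c+xu$, $D=I$, $\mu=1$, and $\mathscr L=r\langle u,\cdot\rangle u$, with $r>0$ chosen below. Then $w(x)=rxu$, so $K_C$ is a neighborhood of zero. By (7), $G(x)=g(rx)$, where
$$g(s):=\tfrac12s^2-\tfrac12d(s)^2,\qquad d(s):=\operatorname{dist}(su,C).$$
The derivative $g'$ is Lipschitz, and $g''\le1$ almost everywhere. The function $d$ is convex, $d(0)=0$, and $d(s)/|s|\to1$ as $|s|\to\infty$ because $C$ is bounded. Hence there is $s_0$ such that, for almost every $|s|>s_0$, we have $|d'(s)|\ge1/2$ and
$$g''(s)=1-d'(s)^2-d(s)d''(s)\le3/4.$$

Choose $r>s_0/\epsilon$ with $r^2\ge4\nu$, and let $Q:=r^2-\nu$. Near zero, $F''=-\nu$, so $F$ is not convex. On $(-\epsilon,\epsilon)$, $J'$ is locally Lipschitz and $J''\ge Q-r^2+\nu=0$ almost everywhere. On each of the half-lines $|x|>s_0/r$, we have $F''\ge r^2/4-\nu\ge0$ almost everywhere, so $J$ is convex there as well. These three open intervals cover $\mathbb R$, and therefore $J$ is convex. ∎
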